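# Depth and No-Arbitrage for Neural Forward-Rate Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrage-free regularization seeks the arbitrage-free member of a class of neural networks that lies closest to a given term-structure model. We ask which arbitrage-free members such a class has. We consider continuous forward-rate models on a bounded range of maturities. At each time the curve is a feedforward network in the maturity variable, with a fixed architecture and no skip connections, and the weights may vary arbitrarily. With tanh or logistic activation and at least two hidden layers, absence of arbitrage forces every forward rate to be constant in time. With ReLU activation, at any depth, only Ho–Lee dynamics with possibly stochastic variance remain. One hidden tanh layer behaves in the opposite way. Every continuous arbitrage-free model is a uniform limit, in probability, of one-layer models that are exactly arbitrage-free under the same martingale measure. If the curves are uniformly bounded in $C^s$, $s\ge1$, then $2N$ neurons give an error of $O(N^{-s})$.

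*Keywords:* Consistent HJM Models, Neural Networks, Arbitrage-Free Regularization, Linear-Rational Models, Universal Approximation.

## 1 Introduction

In the framework of Heath, Jarrow and Morton [15], the volatility of the forward-rate curve determines its risk-neutral drift. A family of curves that fits each day's data may therefore carry no interesting arbitrage-free dynamics. This was shown for the Nelson–Siegel family in [4, 9], and strong restrictions on exponential-polynomial families were found in [10].

Kratsios and Hyndman [16] proposed to replace a given factor model by the closest arbitrage-free model in a hypothesis class, and to reach it by penalizing the drift condition. Their convergence theorem assumes that the class has arbitrage-free members. They check this for a Sobolev class of affine models, and then compute with deep feedforward networks, motivated by universal approximation. Other combinations of networks with no-arbitrage conditions appear in [13, 17, 18]. However, density of a class does not imply that its arbitrage-free members are dense among arbitrage-free models.

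This paper asks which dynamics a neural forward-rate curve can follow without admitting arbitrage. For continuous models on a bounded maturity range, and layered networks of fixed but arbitrary size, the answers are as follows.

| Activation | Hidden layers | Arbitrage-free dynamics | Result |
|---|---|---|---|
| tanh, logistic | at least two | $f_t(T)=f_0(T)$ | Theorem 2.5 |
| continuous piecewise affine | any number | Ho–Lee with stochastic variance | Theorem 2.6 |
| tanh, logistic | one | dense in all arbitrage-free models as the width grows | Theorem 3.3 |

The first two results extend the consistency analysis of [4, 9, 10] to these network classes. In [9, 10] the parameters are Itô processes. Here no regularity of the weights is assumed, so refitting the network at every instant is allowed.

The closest precedent for the third result is Benth and Krühner [3], who construct finite-dimensional arbitrage-free approximations in commodity markets, where the drift condition is linear. Our approximations satisfy the nonlinear drift condition of the bond market while remaining networks. They are of the linear-rational type introduced in [12, 11], whose special role in consistency problems was established by Celary and Krühner [5]. Their biases are new adapted factors, and need not be functions of a prescribed factor process.

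### 1.1 Background

Three groups of known results are used, besides Itô calculus.

#### 1.1.1 Tame Geometry

A set or map is *definable* if it is first-order definable in the real field with exponentiation. This structure is o-minimal [24], which has the following consequences [7].

- Definable surjections have definable sections.
- Given finitely many definable maps on, and definable subsets of, a definable set, that set splits into finitely many definable $C^2$ submanifolds, called cells. The cells respect the subsets, and the maps are $C^2$ on each cell.
- Every non-empty definable set satisfies $\dim(\overline C\setminus C)<\dim C$.
- Definable maps do not increase dimension, and preserve it if their fibres are finite.

#### 1.1.2 Differential Algebra

We work in the field of complex-valued meromorphic functions of a real variable $T$. Ax's theorem [2] states that if $u_1,\dots,u_p$, $p\geq1$, are analytic and linearly independent over the rationals modulo constants, then
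$$\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_p,e^{u_1},\dots,e^{u_p})\ge p+1 .$$
We use it to separate the poles of different neurons. Pole analysis of deep tanh networks goes back to Fefferman [8] and was developed by Vlačić and Bölcskei [23]. Lemma 2.3(i) below is an algebraic counterpart of the private poles of Grohs and Trödler [14].

#### 1.1.3 Trigonometric Approximation

The de la Vallée Poussin operator $V_n$ multiplies the $m$-th Fourier coefficient of a $2\pi$-periodic function by $\min\{1,(2-|m|/n)^+\}$. For $g\in C^s$, $s\ge0$, Jackson's theorem [6] gives
$$\|V_ng-g\|_\infty\le C_s\,n^{-s}\,\omega(g^{(s)},1/n),\tag{1}$$
where $\omega$ is the modulus of continuity. Building a shallow network from such a mean by deconvolution and quadrature is an idea of Mhaskar and Micchelli [19].

### 1.2 The Feasibility Problem

Fix a stochastic base $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Time is scaled so that the longest maturity is $1$, and trading ends at $H\in(0,1)$.

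**Notation 1.1.** We put $\Delta\triangleq\{(t,T):0\le t\le H,\ t\le T\le1\}$. A prime denotes differentiation in the maturity $T$. The finite-variation part of a continuous semimartingale $Z$ is $Z^{\rm fv}$.

**Assumption 1.2.** Throughout, a *model* is an adapted field $f_t(T)$ that is continuous on $\Delta$ and has a deterministic initial curve $f_0$.

Its discounted bond prices are
$$D_t(T)\triangleq\exp\Big(-\int_0^tf_v(v)\,dv-\int_t^Tf_t(S)\,dS\Big).$$
A *martingale measure* is a probability $\mathbb Q\sim\mathbb P$ under which each $D(T)$ is a local martingale on $[0,T\wedge H]$. The model is *arbitrage-free* if it has one. All stochastic calculus is carried out under $\mathbb Q$.

A network with $L$ hidden layers and activation $\rho$ is a function
$$W_{L+1}\circ\rho\circ W_L\circ\dots\circ\rho\circ W_1:\mathbb R\to\mathbb R,$$
where the $W_\ell$ are affine and $\rho$ acts componentwise. The input of a neuron, viewed as a function of $T$, is its *pre-activation*. Let $\mathcal N$ be the set of networks with given $\rho$, $L$ and widths. The logistic and tanh activations give the same sets $\mathcal N$.

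**Definition 1.3.** An *$\mathcal N$-model* is a model for which, almost surely, every $f_t$ is the restriction to $[t,1]$ of a member of $\mathcal N$.

If a network takes time, factors and time to maturity as inputs, then fixing the first two only changes its first layer. Hence the resulting factor models are $\mathcal N$-models. So are the affine models with network loadings of [16, §3.1]. Our problem is to describe the arbitrage-free $\mathcal N$-models.

## 2 Rigidity of Deep and Piecewise Affine Networks

Both rigidity theorems are first proved near the least degenerate curves that the model visits. The following lemma then makes the conclusion global.

**Lemma 2.1 (Localization).** *Let $x$ be a continuous adapted process on $[0,a]$ with values in a separable metric space $Z$, with $x_0$ deterministic. Let $\pi$ be a continuous map from $Z$ to a metric space, and let $U=\pi^{-1}(\pi(U))$ be open in $Z$. Suppose each point of $U$ has an open neighbourhood $O$ such that, for every rational $q$, the process $\pi(x)$ is a.s. constant from $q$ until the next exit of $x$ from $O$. If $x$ visits $U$ with positive probability, then $\pi(x)$ is a.s. constant.*

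*Proof.* Countably many of the neighbourhoods cover $U$. Thus, almost surely, $\pi(x)$ is locally constant on $\{t:x_t\in U\}$. If $x_{t_0}\in U$, then $\{t:\pi(x_t)=\pi(x_{t_0})\}$ is open and closed, so it equals $[0,a]$. In particular $x_0\in U$. Since $x_0$ is deterministic, we may now take $t_0=0$ on almost every path. ∎

### 2.1 Deep tanh Networks

**Proposition 2.2 (Drift Condition).** *Let $F(y,T)$ and its first two derivatives in $y\in\mathcal Y$ be continuous, where $\mathcal Y\subseteq\mathbb R^d$ is open. Suppose $f$ is arbitrage-free and, on a stochastic interval, $f_t=F(y_t,\cdot)$ on $[H,1]$ for a continuous semimartingale $y$. Choose a continuous increasing process $A$ such that*
$$d\langle y\rangle=c\,dA,\qquad dy^{\rm fv}+d\langle y,\log D(H)\rangle=\mu\,dA .$$
*Then, $dA\,d\mathbb Q$-almost everywhere, every decomposition $c=\sum_{j=1}^rv_jv_j^\top$ satisfies*
$$\partial_\mu F+\frac12\sum_{j=1}^r\partial_{v_j}^2F=\sum_{j=1}^r\sigma_j\Sigma_j\quad\text{on }[H,1],\tag{2}$$
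*where $\sigma_j\triangleq\partial_{v_j}F$ and $\Sigma_j(T)\triangleq\int_H^T\sigma_j$.*

*Proof.* Put $\Phi(y,T)=\int_H^TF(y,S)\,dS$, so that $D_t(T)=D_t(H)e^{-\Phi(y_t,T)}$. Both $D(T)$ and $D(H)$ are local martingales, so Itô's formula gives
$$\mu\cdot\nabla\Phi+\tfrac12\operatorname{tr}(c\nabla^2\Phi)=\tfrac12\nabla\Phi^\top c\nabla\Phi .$$
Outside one null set this holds for all rational $T$, and hence for all $T\in[H,1]$. Differentiate in $T$. ∎

We now study the poles of a fixed tanh network. Let $\Gamma$ be the additive group generated by its pre-activations and the real constants. The group $\Gamma/\mathbb R$ is finitely generated and torsion-free. Choose $\gamma_1,\dots,\gamma_p\in\Gamma$ representing a basis, and put
$$Y_k\triangleq e^{2\gamma_k},\qquad \mathbb F\triangleq\mathbb C(T,Y_1,\dots,Y_p).$$
Since $\tanh g=1-2/(e^{2g}+1)$, the field $\mathbb F$ contains the output of every neuron, and therefore contains $\Gamma$. By Ax's theorem, $T,Y_1,\dots,Y_p$ are algebraically independent.

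Let $\mathbb K\subseteq\mathbb F$ be generated over $\mathbb C$ by $T$ and the functions $e^{2g}$, where $g$ ranges over the pre-activations of layers $1,\dots,L-1$. Both fields are closed under differentiation, and $\Gamma\subseteq\mathbb K$.

A *place* is a pair $(\gamma,\eta)$, where $\gamma\in\Gamma$ is part of a basis modulo constants and $\eta\in\mathbb C\setminus\{0\}$. The element $e^{2\gamma}-\eta$ is prime in the ring $\mathbb C[T,Y_1^{\pm1},\dots,Y_p^{\pm1}]$, and this ring does not depend on the basis. Zeros and poles at a place refer to this prime.

**Lemma 2.3 (Private Poles).** *Let $g_1,\dots,g_n$, $n\ge1$, be non-constant pre-activations, no two of which are equal or opposite.*

1. *There is a place at which exactly one of the functions $\tanh g_i$ has a pole, and this pole is simple.*
2. *Suppose the $g_i$ belong to layer $L$. At that place, non-zero elements of $\mathbb K$ have neither a zero nor a pole. Moreover, differentiation preserves regularity and raises the order of every pole by exactly one.*

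*Proof.* (i) For non-constant $g\in\Gamma$, the function $e^{2g}$ is a constant times a monomial in the $Y_k$. Hence $\tanh g$ has a pole at $(\gamma,\eta)$ exactly when $g=m\gamma+c$ with $m\in\mathbb Z$, $c\in\mathbb R$ and $e^{2c}\eta^m=-1$. The pole is then simple.

Choose $\gamma$, part of a basis, such that some $g_j$ lies in $\mathbb Z\gamma+\mathbb R$. Write all such $g_j$ as $\pm(m_j\gamma+c_j)$ with $m_j\ge1$, and renumber so that $m_1$ is largest. Take $\eta=\exp((\mathrm i\pi-2c_1)/m_1)$. Then
$$e^{2c_j}\eta^{m_j}=e^{2c_j-2c_1m_j/m_1}\,e^{\mathrm i\pi m_j/m_1}.$$
This equals $-1$ exactly when $m_j=m_1$ and $c_j=c_1$, that is, when $j=1$.

(ii) Let $\mathcal V_0$ be the real span of $1$ and $T$, and let $\mathcal V_\ell$ be the real span of $1$ and the outputs of layer $\ell$. The pre-activations of layer $\ell$ lie in $\mathcal V_{\ell-1}$.

These spaces are independent modulo constants. Indeed, suppose this holds for $\mathcal V_0,\dots,\mathcal V_{\ell-1}$. Then non-constant pre-activations from different layers among $1,\dots,\ell$ are neither equal nor opposite. Keep one representative of each non-constant pre-activation up to sign. By (i), their outputs together with $1$ and $T$ are linearly independent. This proves the claim for $\mathcal V_0,\dots,\mathcal V_\ell$.

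Consequently $\Gamma/\mathbb R$ is the direct sum of the subgroups generated by the individual layers. The element $\gamma$ lies in the last summand, because a non-zero multiple of it does. So $\gamma$, together with bases of the earlier summands, extends to a basis. In these coordinates, elements of $\mathbb K$ do not involve $Y=e^{2\gamma}$. This proves the first assertion.

Since $Y_k'=2\gamma_k'Y_k$ with $\gamma_k'\in\mathbb K$, derivatives of regular elements are regular. Finally, $(Y-\eta)'=2\gamma'Y$ has neither a zero nor a pole, which gives the assertion on pole orders. ∎

The *pattern* of a weight vector records which pre-activations are constant in $T$, which pairs are equal, and which pairs are opposite.

**Proposition 2.4.** *Let $F(y,\cdot)$ be a tanh network with $L\ge2$, whose weights are $C^2$ functions of $y\in\mathcal Y$ and have constant pattern. Then (2) cannot hold at any $y$ with $r\ge1$ and $\sigma_1,\dots,\sigma_r$ linearly independent.*

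*Proof.* Suppose it does, and call its left side $\alpha$. By analyticity, (2) holds on $\mathbb R$. Because the pattern is constant, we may merge neurons of the last hidden layer and write, throughout $\mathcal Y$,
$$F=a_0+\sum_{i=1}^na_i\xi_i,\qquad \xi_i\triangleq\tanh g_i .$$
Here the $a_i$ depend only on $y$, and the $g_i$ are non-constant in $T$ and distinct up to sign.

Form $\mathbb F$ and $\mathbb K$ at the given $y$. The $y$-derivatives of $g_i$ are polynomials in $T$ and the outputs of earlier layers, so they lie in $\mathbb K$. Put $p_{ij}=\partial_{v_j}g_i$ and $Q_i=\sum_jp_{ij}^2$. Since $\tanh'=1-\tanh^2$ and $\tanh''=2\tanh^3-2\tanh$,
$$\begin{aligned}
\sigma_j&=\partial_{v_j}a_0+\sum_i\big[(\partial_{v_j}a_i)\,\xi_i+a_ip_{ij}(1-\xi_i^2)\big],\\
\alpha&=\text{constant}+\sum_i\big[a_iQ_i\,\xi_i^3+P_i(\xi_i)\big],
\end{aligned}\tag{3}$$
where each $P_i$ is a polynomial over $\mathbb K$ of degree at most two.

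*Step 1: every $\Sigma_j$ lies in $\mathbb F$.* We use a classical argument of Ostrowski [20]. Choose $S_1,\dots,S_k$ among the $\Sigma_j$ to form a $\mathbb C$-basis of their span modulo $\mathbb F$.

These functions are also independent over $\mathbb F$ modulo $\mathbb F$. Otherwise, take a shortest relation $\sum_lu_lS_l\in\mathbb F$, with one coefficient equal to $1$. Differentiation gives the shorter relation $\sum_lu_l'S_l\in\mathbb F$. All $u_l$ are then constant, a contradiction.

Write $\Sigma_j\equiv\sum_lc_{jl}S_l$ modulo $\mathbb F$. Since $\sum_j\sigma_j\Sigma_j=\alpha\in\mathbb F$, we get $\sum_jc_{jl}\sigma_j=0$ for each $l$. The real functions $\sigma_j$ are linearly independent, so all $c_{jl}$ vanish.

*Step 2: every $a_ip_{ij}$ vanishes.* Call $i$ *active* if $a_iQ_i\ne0$. The $p_{ij}$ are real, so an inactive index has $a_ip_{ij}=0$ for all $j$.

Suppose there are active indices, and apply Lemma 2.3 to them. Let $i$ be the index it selects, and write $O_k$ for an element with a pole of order at most $k$ at the selected place. Inactive indices contribute $O_1$ to $\sigma_j$ and $O_2$ to $\alpha$. Thus
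$$\sigma_j=-a_ip_{ij}\,\xi_i^2+O_1,\qquad \alpha=a_iQ_i\,\xi_i^3+O_2 .$$
Since $\xi_i'=g_i'(1-\xi_i^2)$, the derivative of $\Sigma_j-(a_ip_{ij}/g_i')\xi_i$ is $O_1$. By Step 1 and Lemma 2.3(ii), this difference is regular. Substituting into (2) yields
$$a_iQ_i\Big(1+\frac{a_i}{g_i'}\Big)\xi_i^3=O_2 .$$
The coefficient lies in $\mathbb K$, so it is zero. Therefore
$$g_i'=-a_i\neq0.\tag{4}$$
But $a_i$ does not depend on $T$, and $g_i$ is bounded on $\mathbb R$ because $L\ge2$. This is a contradiction.

*Step 3: conclusion.* Now $\sigma_j=\partial_{v_j}a_0+\sum_i(\partial_{v_j}a_i)\xi_i$. If some $\partial_{v_j}a_i$ with $i\ge1$ were non-zero, Lemma 2.3(i) would give $\sigma_j$ a simple pole. This is impossible by Lemma 2.3(ii), since $\sigma_j=\Sigma_j'$ with $\Sigma_j\in\mathbb F$. So the $\sigma_j$ are non-zero constants, and $\alpha=(T-H)\sum_j\sigma_j^2$ is unbounded.

However, the first two $y$-derivatives of each first-layer output are bounded in $T$. If its input weight is non-zero, they decay exponentially. If that weight is zero, it is zero throughout $\mathcal Y$, and they are constant in $T$. By the chain rule $\alpha$ is bounded, a contradiction. ∎

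**Theorem 2.5.** *Let $\mathcal N$ have tanh or logistic activation, at least two hidden layers, and arbitrary fixed widths. Every arbitrage-free $\mathcal N$-model satisfies $f_t(T)=f_0(T)$ on $\Delta$, almost surely.*

*Proof.* Write $N_\theta$ for the network with weights $\theta\in\mathbb R^P$. We first choose finitely many maturities that determine the curve, as in Sontag [21]. Let $m=2P+1$. Consider the tuples $(\theta,\tilde\theta,T_1,\dots,T_m)$ such that $N_\theta\ne N_{\tilde\theta}$, while the two networks agree at every $T_i\in[H,1]$. They form a definable set whose fibres over $(\theta,\tilde\theta)$ are finite, by analyticity. Its dimension is at most $2P$, so it does not project onto $[H,1]^m$. Hence evaluation at suitable $T_1,\dots,T_m$ is injective on $\mathcal N$.

Let $\mathcal X\subseteq\mathbb R^m$ be the image of this evaluation map. Choose a definable section $\vartheta$ from $\mathcal X$ to the weights. The process $x_t=(f_t(T_i))_{i\le m}$ is continuous and adapted, and $f_t=N_{\vartheta(x_t)}$.

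Among the definable subsets of $\mathcal X$ that a.s. contain the whole path of $x$, choose one, $Z$, of least dimension $d$. If $d=0$, then $Z$ is finite and we are done. Otherwise split $Z$ into cells on which $\vartheta$ is $C^2$ and has constant pattern. Let $U$ consist of the points of $d$-dimensional cells that lie in the closure of no other cell. Then $U$ is open in $Z$ and $\dim(Z\setminus U)<d$. By minimality, $x$ visits $U$ with positive probability.

On $U$, the map $x\mapsto N_{\vartheta(x)}|_{[H,1]}$ has injective differential, since evaluation is a linear left inverse. Therefore, near each point of $U$, some $d$ of the functions $x\mapsto\int_H^SN_{\vartheta(x)}$, $S\in[H,1]$, form a $C^2$ chart $y$. Let $O$ be a relatively compact neighbourhood of the point within that chart.

From any rational time until the exit from $O$, we have $f_t=F(y_t,\cdot)$ with $F$ as in Proposition 2.4. The coordinates of $y_t$ have the form $\log D_t(H)-\log D_t(S)$, so they are semimartingales. Apply Proposition 2.2 with linearly independent $v_j$. The $\sigma_j$ are then linearly independent, so Proposition 2.4 forces $c=0$ almost everywhere.

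It follows that $d\langle y,\log D(H)\rangle=0$. Equation (2) reduces to $\partial_\mu F=0$, which gives $\mu=0$. Thus $y$ is constant on the interval. Lemma 2.1, with $\pi$ the identity, completes the proof. ∎

### 2.2 Piecewise Affine Networks

Suppose the activation is continuous and has finitely many affine pieces, as ReLU and leaky ReLU do. The network is then piecewise affine, and its architecture bounds the number of knots. Nothing else is needed below.

**Theorem 2.6.** *Let $f$ be a model with martingale measure $\mathbb Q$. Suppose that, almost surely, all its curves are piecewise affine, with a deterministic bound on the number of knots. Then there is a continuous $\mathbb Q$-local martingale $X$, with $X_0=0$, such that*
$$f_t(T)=f_0(T)+X_t+\int_0^t(T-v)\,d\langle X\rangle_v.\tag{5}$$

*Proof.* We use the fact that $e^Z$ is a local martingale exactly when $Z+\frac12\langle Z\rangle$ is one.

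Fix $a\in(0,H]$ and consider the curves $f_t|_{[a,1]}$ for $t\le a$. Let $m$ be the least almost sure bound on their number of interior knots. We claim that these curves are constant modulo affine functions. This is clear if $m=0$.

Otherwise, consider the continuous piecewise affine functions with at most $m$ knots, in the uniform metric. Take one with exactly $m$ knots, and surround the knots by small disjoint intervals. Every sufficiently close function has a knot in each interval, because uniform limits of affine functions are affine. It therefore has no other knots.

Work on a stochastic interval during which the curve stays in such a neighbourhood. On its $i$-th piece, $\log D_t$ agrees with a polynomial $Z^i_t(T)$ of degree at most two. Three fixed maturities determine its coefficients, so these are continuous semimartingales. The process $Z^i(T)+\frac12\langle Z^i(T)\rangle$ is a local martingale for $T$ in an interval. Being polynomial in $T$, it is one for all real $T$. Its $T^4$ coefficient shows that the leading coefficient of $Z^i$ has finite variation.

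Let $\kappa$ be the knot between pieces $i-1$ and $i$, and let $j\ne0$ be the jump in the slope of $f$ there. Since $\log D_t$ is $C^1$,
$$Z^i(T)-Z^{i-1}(T)=-\tfrac12j(T-\kappa)^2 .$$
Hence $j$ has finite variation and $\kappa$ is a semimartingale. Subtracting the two local martingale conditions gives
$$-\tfrac12(T-\kappa)^2dj+j(T-\kappa)\Big(d\kappa^{\rm fv}+\tfrac12d\langle\kappa,Z^i(T)+Z^{i-1}(T)\rangle\Big)-\tfrac12j\,d\langle\kappa\rangle=0 .$$
After taking densities with respect to a common increasing process, this is a polynomial identity in $T$. Evaluating it at $T=\kappa$ gives $d\langle\kappa\rangle=0$. The covariation then vanishes, and the identity gives $dj=d\kappa^{\rm fv}=0$.

So the knots and slope jumps do not move. Lemma 2.1, with $\pi$ the quotient map modulo affine functions, proves the claim.

Applying the claim to rational $a$ and to $a=H$, we obtain $f_t(T)=f_0(T)+p_t+\ell_tT$ on $\Delta$. Three maturities in $[H,1]$ show that $p$ and $\ell$ are semimartingales, and
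$$d\log D_t(T)=-(T-t)\,dp_t-\tfrac12(T^2-t^2)\,d\ell_t .$$
As before, $\ell$ has finite variation. Let $X$ be the local martingale part of $p$. The local martingale condition becomes
$$dp^{\rm fv}+\tfrac12(T+t)\,d\ell=\tfrac12(T-t)\,d\langle X\rangle .$$
Thus $d\ell=d\langle X\rangle$ and $dp^{\rm fv}=-t\,d\langle X\rangle$, which is (5). ∎

Conversely, (5) is arbitrage-free for every such $X$, and it creates no knots. A multiple of Brownian motion gives the Ho–Lee model. For a study of parallel movements imposed as a hypothesis, see [1].

## 3 Exactly Arbitrage-Free Networks for Bond Pricing

With one hidden layer, condition (4) can be met: a neuron's output weight must be minus its input weight. This suggests the models
$$\hat f_t(T)=w\sum_{k=1}^N\Big[\tanh w(T-x_k)-\tanh w(T-b^k_t)\Big],\tag{6}$$
where $w>0$ and the $x_k$ are constants, and the $b^k$ are continuous semimartingales. Such a model has $2N$ neurons, and only $N$ biases move.

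The martingale condition is linear in discounted prices, so we approximate those first. The next lemma shows when the resulting forward-rate curve is again a network.

**Lemma 3.1 (Factorization).** *Let $z_0<x_1<z_1<\dots<x_N<z_N$, and put*
$$E(T)=a_0+\sum_{k=1}^Na_k\tanh w(T-x_k),\qquad E^*(T)=a_0+\sum_{k=1}^Na_k\coth w(T-x_k).$$
*If $E^*(z_k)>0$ for $0\le k\le N$, then $-E'/E$ has the form (6), with $b^k\in(z_{k-1},z_k)$ depending smoothly on $(a_0,\dots,a_N)$.*

*Proof.* The function $E^*(T)\prod_k\sinh w(T-x_k)$ equals $e^{-NwT}$ times a polynomial of degree at most $N$ in $e^{2wT}$. Its signs alternate at $z_0,\dots,z_N$. It therefore has exactly one zero $b^k$ in each $(z_{k-1},z_k)$, and equals $C\prod_k\sinh w(T-b^k)$ with $C\ne0$. These zeros are simple, so they depend smoothly on the coefficients. Replacing $T$ by $T+\mathrm i\pi/(2w)$ gives
$$E(T)=C\prod_{k=1}^N\frac{\cosh w(T-b^k)}{\cosh w(T-x_k)} .$$
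Take the logarithmic derivative. ∎

We also need prices for expired maturities. Freezing each bond at expiry would lose smoothness in $T$, so a different extension is used. From now on, constants depend only on $s$ and $R$.

**Lemma 3.2 (Martingale Extension).** *Let $f$ have martingale measure $\mathbb Q$, and let $s\ge0$ be an integer. Suppose that $\partial_T^jf$, $0\le j\le s$, are continuous on $\Delta$ and bounded by a constant $R$. Then there are constants $c_0>0$ and $\delta\in(0,1)$, and a field $G_t(T)$ on $[0,H]\times\mathbb R$, such that:*

1. *$G=D$ on $\Delta$, and $G_t\ge c_0$ on $I\triangleq[-\delta,1+\delta]$;*
2. *$\partial_T^jG$, $0\le j\le s+1$, are continuous in $(t,T)$ and bounded by a constant for $T\in[-2,3]$;*
3. *$G(T)$ and $G'(T)$ are martingales for each $T$, and $G_0$ is deterministic.*

*Proof.* The derivatives $D^{(j)}$, $j\le s+1$, are continuous and bounded. Each $D^{(j)}(T)$ is a martingale on $[0,T\wedge H]$. This follows by induction from bounded convergence of difference quotients, taken from the right for $T<1$ and from the left at $T=1$.

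Let $\bar T$ be the point of $[0,1]$ nearest to $T$. Define $\tilde D_t\in C^{s+1}(\mathbb R)$ by
$$\tilde D_t^{(s+1)}(T)=D^{(s+1)}_{t\wedge\bar T}(\bar T),\qquad \tilde D^{(j)}_t(1)=D^{(j)}_t(1)\quad(0\le j\le s).$$
By Taylor's formula, $\tilde D=D$ on $\Delta$, each $\tilde D(T)$ is a martingale, and $\tilde D$ satisfies (ii). Since $D\ge e^{-R}$, there is a constant $\delta\in(0,1)$ with $\tilde D_t\ge c_0\triangleq e^{-R}/2$ on $[t-\delta,1+\delta]$.

Choose a smooth probability density $\varrho$ supported in $(0,\delta)$, and set
$$G_t(T)\triangleq\int_{\mathbb R}\varrho(v-T)\,\tilde D_{t\wedge v^+}(T)\,dv .$$
This is an average of stopped martingales. Differentiating under the integral gives (ii), and difference quotients then give (iii). If $T\ge t$, only $v>t$ contributes, so $G_t(T)=\tilde D_t(T)$. If $T\in I$, every contributing $v$ satisfies $t\wedge v^+\le T+\delta$, so $G_t(T)\ge c_0$. ∎

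**Theorem 3.3.** *Let $f$ be a model with martingale measure $\mathbb Q$.*

1. *There are models $\hat f^N$ of the form (6), with at most $N$ summands, for which $\mathbb Q$ is a martingale measure and $\sup_\Delta|\hat f^N-f|\to0$ in probability.*
2. *Suppose that $s\ge1$ is an integer and that $\partial_T^jf$, $0\le j\le s$, are continuous on $\Delta$ and bounded by a constant $R$. Then the $\hat f^N$ can be chosen so that, almost surely,*
$$\sup_\Delta|\hat f^N-f|\le C(s,R)\,N^{-s}.$$
3. *The worst-case order in (ii) is optimal for curves of the form (6), even if arbitrage is allowed.*

*Proof.* Assume first the hypotheses of Lemma 3.2, with $s\ge0$.

*Step 1: approximation of prices.* Fix a smooth cutoff $\chi$, supported in $(-2,3)$ and equal to $1$ on $[-1,2]$. Let $g_t$ be the $2\pi$-periodization of $\chi G_t'$. For large $n$, put
$$w=\frac{4\pi n}{\log n},\qquad h=\frac1{(4s+8)n},\qquad \varepsilon_t=n^{-s-1}+\sup_{v\le t}\|V_ng_v-g_v\|_\infty .$$
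We may assume $h\le\delta$ and $wh\le1$.

The kernel $\psi(T)=\frac w2\operatorname{sech}^2(wT)$ has Fourier transform $\hat\psi(\nu)=x/\sinh x$, where $x=\pi\nu/(2w)$. Hence
$$\hat\psi(\nu)\ge n^{-1/4}\quad(|\nu|\le2n),\qquad \hat\psi(\nu)\le Ce^{-|\nu|/w}\quad(\nu\in\mathbb R).$$
Let $q_t$ be the real trigonometric polynomial satisfying $\psi*q_t=V_ng_t$. Its coefficients are bounded continuous martingales. By Cauchy–Schwarz and Parseval, the sum of their absolute values is at most $Cn^{3/4}$.

Poisson summation gives
$$h\sum_{k\in\mathbb Z}e^{\mathrm imkh}\psi(T-kh)=\sum_{l\in\mathbb Z}\hat\psi(m+2\pi l/h)\,e^{\mathrm i(m+2\pi l/h)T}.$$
For $|m|\le2n$ and $l\ne0$, we have $|m+2\pi l/h|/w\ge\pi|l|/(hw)=(s+2)|l|\log n$. Therefore
$$\sup_T\Big|h\sum_{k\in\mathbb Z}q_t(kh)\psi(T-kh)-V_ng_t(T)\Big|\le Cn^{-s-1}.\tag{7}$$

Let $x_1<\dots<x_M$ be the grid points $kh$ whose cells $[kh-h/2,kh+h/2]$ lie in $I$. Then $M\le Cn$. Define
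$$E_t(T)\triangleq G_t(0)+\frac h2\sum_{k=1}^Mq_t(x_k)\big[\tanh w(T-x_k)+\tanh wx_k\big].$$
Its derivative is the sum in (7), restricted to these points.

To bound the omitted terms, use $\psi(T)\le2we^{-2w|T|}$ and sum geometric series. On $[0,1]$ they total at most $Cn^{3/4}e^{-\delta w}$. Their $L^1(I)$ norms total at most $Cn^{3/4}/w$. Since $E_t(0)=G_t(0)$, we obtain
$$\|E_t-G_t\|_{C^1[0,1]}\le C\varepsilon_t,\qquad \|E_t-G_t\|_{C(I)}\le C\varepsilon_t+Cn^{3/4}/w.\tag{8}$$

*Step 2: restoring the bank account.* Write $E_t(T)=\sum_jX^j_te_j(T)$, a finite sum with bounded continuous martingales $X^j$ and smooth deterministic $e_j$. Integration by parts shows that
$$U_t\triangleq\sum_j\int_0^te_j(v)\,dX^j_v=E_t(t)-E_0(0)-\int_0^tE_v'(v)\,dv .$$
The left expression is a martingale. The right expression vanishes when $E$ is replaced by $G$, because $G=D$ on $\Delta$. By (8), $|U_t|\le C\varepsilon_t$.

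Put $\hat E_t(T)=E_t(T)-U_t$. Each $\hat E(T)$ is a bounded martingale, and
$$\hat E_t(t)=\hat E_0(0)+\int_0^t\hat E_v'(v)\,dv.\tag{9}$$

*Step 3: factorization.* The function $\hat E_t$ has the form required in Lemma 3.1. Let $z_0,\dots,z_M\in I$ be the endpoints of the retained cells. Since $|\coth x-\tanh x|=2/|\sinh2x|\le1/|x|$,
$$|\hat E_t^*(z_j)-\hat E_t(z_j)|\le Cn^{3/4}h\sum_{k=1}^M\frac1{w|z_j-x_k|}\le Cn^{-1/4}\log^2n .$$
Together with (8) and $G\ge c_0$, this gives a constant $\eta>0$ with the following property. For all large $n$, whenever $\varepsilon_t\le\eta$, we have $\hat E_t\ge c_0/2$ on $[0,1]$ and $\hat E^*_t(z_j)>0$ for every $j$.

The process $\varepsilon$ is continuous and adapted, and its deterministic initial value is below $\eta$ for large $n$. Stop $\hat E$ at the first time $\tau_n$ at which $\varepsilon$ reaches $\eta$. Identity (9) survives stopping, by the fundamental theorem of calculus. Define
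$$\hat f_t\triangleq-\hat E_t'/\hat E_t .$$
By Lemma 3.1 this model has the form (6). Its biases are smooth functions of continuous martingales.

By (9), $\hat E_t(t)=\hat E_0(0)\exp(-\int_0^t\hat f_v(v)\,dv)$. The discounted bond prices of $\hat f$ are therefore $\hat E_t(T)/\hat E_0(0)$, and these are $\mathbb Q$-martingales. Finally, $f=-G'/G$ on $\Delta$, so (8) gives
$$|\hat f_t(T)-f_t(T)|\le C\varepsilon_t\qquad\text{for }(t,T)\in\Delta,\ t\le\tau_n.\tag{10}$$

*Step 4: proof of (i) and (ii).* If $s\ge1$, then (1) gives $\varepsilon_H\le Cn^{-s}$. No stopping occurs for large $n$, and (10) proves (ii) on taking $n$ proportional to $N$. For bounded $N$, use the zero model and enlarge the constant.

If $s=0$, then $\varepsilon_H\to0$ almost surely, by (1) and uniform continuity of $g$. This proves (i) for bounded models.

A general model can be stopped when $\sup_T|f_t(T)|$ first reaches a level $R>\|f_0\|_\infty$. Calling this time $\tau$, the model $f_{t\wedge\tau}(T)$ is bounded and has discounted prices $D_{t\wedge\tau}(T)$. It agrees with $f$ with probability tending to one as $R\to\infty$. A diagonal choice proves (i).

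*Step 5: proof of (iii).* A curve of the form (6) is a rational function of degree at most $2N$ in $e^{2wT}$. Unless it is zero, it has at most $2N$ real zeros. Put $k=2N+1$ and consider the arbitrage-free model $f_t(T)=R(\pi k)^{-s}\cos(\pi kT)$. It satisfies the hypotheses of (ii). Any continuous curve at distance less than $R(\pi k)^{-s}$ from $f_0$ changes sign at least $k$ times, so it is not of the form (6). ∎

### 3.1 Consequences for Arbitrage-Free Regularization

We return to the projection problem of [16], first with the factors left free. For a target model $\varphi$, define
$$e(\mathcal N)\triangleq\inf\Big\{\mathbb E\big[1\wedge\sup\nolimits_\Delta|f-\varphi|\big]:\ f\text{ is an arbitrage-free }\mathcal N\text{-model}\Big\}.$$

**Corollary 3.4.** *Let $\varphi$ be arbitrage-free, and suppose that with positive probability $\varphi_t-\varphi_0$ is not affine on $[t,1]$ for some $t$. For one hidden tanh layer, $e(\mathcal N)\to0$ as the width grows. For deep tanh networks and for ReLU networks, $e(\mathcal N)$ has a positive lower bound independent of the architecture.*

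*Proof.* The first assertion follows from Theorem 3.3. In the other cases $f_t-f_0$ is affine, by Theorems 2.5 and 2.6. Hence $2\sup_\Delta|f-\varphi|$ is at least the supremum over $t$ of the uniform distance from $\varphi_t-\varphi_0$ to the affine functions on $[t,1]$. This quantity depends only on $\varphi$ and is positive with positive probability. ∎

The mean-reverting Vasiček model [22] is one such target. Next consider the affine hypothesis class of [16, §3.1], in which the factors are prescribed.

**Corollary 3.5.** *Let $\beta$ be an $\mathbb R^d$-valued Itô diffusion with continuous coefficients, a deterministic starting point, and an invertible diffusion matrix at time zero. Let $\phi_0,\dots,\phi_d$ be the outputs of one network, and suppose that*
$$f_t(T)=\phi_0(T-t)+\sum_{i=1}^d\beta_t^i\,\phi_i(T-t)$$
*is arbitrage-free.*

1. *For tanh or logistic activation with $L\ge2$, the loadings $\phi_1,\dots,\phi_d$ vanish.*
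2. *For ReLU activation, they are constant on $[0,1]$.*

*The same holds with $T$ in place of $T-t$.*

*Proof.* Put $\Phi_i(t,T)=\int_t^T\phi_i(S-t)\,dS$, or $\int_t^T\phi_i(S)\,dS$ in the second parametrization. The local martingale part of $\log D(T)$ is that of $-\sum_i\int\Phi_i(t,T)\,d\beta^i_t$.

In case (i) it vanishes, by Theorem 2.5. Taking quadratic variations and letting $t\downarrow0$ gives $\Phi_i(0,T)=0$.

In case (ii) it equals $-\int(T-t)\,dX_t$, by Theorem 2.6. So for $T>0$ the process
$$\sum_i\int\Big(\frac{\Phi_i(t,T)}{T-t}-\frac{\Phi_i(t,1)}{1-t}\Big)d\beta^i_t$$
has zero quadratic variation near time zero. Letting $t\downarrow0$ gives $\Phi_i(0,T)=T\,\Phi_i(0,1)$. In both cases, differentiate in $T$. ∎

Suppose, then, that penalized fits of a Nelson–Siegel model converge to an arbitrage-free member of one of these affine classes. The limit cannot retain the slope and curvature loadings, however large the network is. This concerns the exact constraint, and does not exclude a small drift error at a finite penalty.

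## 4 Conclusion

For continuous forward-rate models, architectures that are all universal for static approximation have very different arbitrage-free members. Deep tanh networks allow no movement of forward rates, and ReLU networks allow only Ho–Lee movements. One hidden tanh layer approximates every arbitrage-free model while keeping its martingale measure exactly. The distinction between the two tanh cases comes from the identity (4), which only a first-layer neuron can satisfy.

The results do not cover jumps, or networks that output prices or a finite vector of yields instead of a forward-rate curve. Theorem 2.5 does not cover skip connections. We leave open the corresponding classification for softplus, SiLU and GELU activations.
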